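# A short proof of scalability of Total BETI for 3D coercive contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchala, Dostál, and Sadowská stated that the algorithms SMALBE and MPRGP solve the Total BETI discretization of a coercive contact problem to a fixed relative precision in $O(1)$ multiplications by the Hessian, provided $H/h$ is bounded. We give a short proof which uses no rate of convergence and no comparison with finite elements. We assume finitely many subdomain shapes, regular meshes, independent constraints, the energy scaled by $1/h$, and a steplength admissible for all penalties that occur.

If MPRGP tests proportionality with the free gradient, every product is counted in full. If it uses the reduced free gradient, as in the original paper, a product is charged only for the columns it uses. An example shows that spectral bounds cannot control the full count in that case. We also correct the printed penalty bound and final residual inequality.

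**Keywords:** contact problems, boundary elements, BETI, augmented Lagrangians, scalability.

**AMS Subject Classifications:** 65N38, 65N55, 65K05

## 1 Introduction

A solver for a contact problem has to find the contact zone together with the displacements. The number of candidate zones grows exponentially with the number of nodes, so it is remarkable that the number of iterations need not grow at all. Such a result was presented for boundary element discretizations by Bouchala, Dostál, and Sadowská, first for scalar problems [3] and then for 3D elasticity [4, Theorem 8.1]. They combine the BETI method of Langer and Steinbach [15], in its "Total" form [10, 17], with the augmented Lagrangian algorithm SMALBE of Dostál [7] and the active set algorithm MPRGP of Dostál and Schöberl [12].

The known argument is spread over several papers. The spectrum of the dual Hessian is estimated by comparing the boundary element matrices with finite element Schur complements [15] and applying the FETI theory of Farhat, Mandel, and Roux [13]. The complexity bound is taken from Dostál [8]. It rests on a contraction estimate for the gradient projection that goes back to Schöberl [18], the linear convergence of the cost in MPRGP [12], a further linear convergence result for the projected gradient, and the analysis of the outer loop [7]. To our knowledge, the monographs [9, 11] follow the same route.

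Of these ingredients we keep only Dostál's analysis of the outer loop, which we prove again. It shows that the squared feasibility errors have a bounded sum. The same sum bounds the decrease of the cost available to *all the inner loops together*, so it remains to count the steps that consume a fixed part of this decrease. Such counting is standard in complexity theory, see, e.g., [1, 2]. The obstacle here is the expansion step, which may gain almost nothing although it starts where the gradient is large. We therefore measure it by the gradient at its *end point*, an idea familiar from gradient projection methods, cf. Calamai and Moré [5]. The spectral bounds are read off directly from the boundary element energy.

The statement of [4] needs some care. Its count of products, its penalty bound, and its final inequality do not follow in their literal form from the hypotheses used there. We list the adjustments after Theorem 6.1 and justify each of them.

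Sections 2 and 3 describe the problem and its discretization, and Section 4 gives the bounds on the spectrum. We recall the algorithms in Section 5 and prove their optimality in Section 6. Section 7 contains two counterexamples, which are not needed for the proof.

## 2 Model Contact Problem and Domain Decomposition

As in [4], a homogeneous isotropic elastic cube $\Omega$ with Poisson ratio in $(0,1/2)$ is loaded by volume forces. It is clamped on a face $\Gamma_u$, and its displacement satisfies $u_3\ge d$ on the bottom face $\Gamma_c$, where $d<0$. We split $\Omega$ into non-overlapping subdomains $\Omega_m$ with boundaries $\Gamma_m$. The parameters $H$ and $h$ have the following meaning.

**(A1)** Each $\Omega_m$ is congruent to $H\widehat\Omega$, where $\widehat\Omega$ belongs to a fixed finite set of Lipschitz polyhedra with connected boundaries.

**(A2)** The boundaries $\Gamma_m$ carry matching, uniformly shape regular and quasi-uniform triangulations of size $h\le H$.

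The uniformly meshed cubes of [4] satisfy both conditions. The symbols $\lesssim$ and $\simeq$ hide positive constants independent of $H$ and $h$.

We use only the following textbook facts [6, 16, 19]. On the boundary of a fixed $\widehat\Omega$, the single layer, double layer, and hypersingular operators of elasticity

$$V:H^{-1/2}\to H^{1/2},\qquad K:H^{1/2}\to H^{1/2},\qquad D:H^{1/2}\to H^{-1/2}$$

are bounded, $V$ and $D$ are symmetric, and $V$ is elliptic. Both $D$ and $\frac12I+K$ vanish on the space $\mathcal R$ of rigid body motions, and

$$\min_{r\in\mathcal R}\|v-r\|_{H^{1/2}}^2\lesssim\langle Dv,v\rangle. \tag{2.1}$$

On a mesh of size $\hat h$ on this boundary, regular as in (A2), a continuous piecewise linear function $v$ with nodal vector $\mathbf v$ satisfies

$$\|v\|_{L^2}^2\simeq\hat h^2\|\mathbf v\|^2,\qquad \|v\|_{H^{1/2}}^2\lesssim\hat h^{-1}\|v\|_{L^2}^2. \tag{2.2}$$

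Norms without a subscript are Euclidean.

## 3 Discrete Problem

Displacements on $\Gamma_m$ are continuous and piecewise linear, and tractions are piecewise constant. With the Galerkin matrices $V_h,K_h,D_h$ and the mass matrix $M_h$, the local stiffness matrix is

$$S_m:=D_h+(\tfrac12M_h+K_h)^\top V_h^{-1}(\tfrac12M_h+K_h).$$

Let the columns of $R_m$ be the nodal vectors of a basis of $\mathcal R$.

**Lemma 3.1** *Under (A1) and (A2), $\operatorname{Ker}S_m=\operatorname{Im}R_m$, and every non-zero eigenvalue $\lambda$ of $S_m$ satisfies $h^2/H\lesssim\lambda\lesssim h$.*

PROOF: Dilation by $H$ multiplies $V_h$ by $H^3$, $M_h$ and $K_h$ by $H^2$, and $D_h$ by $H$. Hence $S_m=H\widehat S$, where $\widehat S$ belongs to a copy of $\widehat\Omega$ with mesh size $\hat h=h/H$. By definition,

$$\mathbf v^\top\widehat S\mathbf v=\langle Dv,v\rangle+\max_w\big\{2\langle w,(\tfrac12I+K)v\rangle-\langle Vw,w\rangle\big\},$$

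where $w$ runs through the piecewise constant tractions. This expression does not change if a rigid motion is added to $v$. The maximum is non-negative, and it is $\lesssim\|v\|_{H^{1/2}}^2$ because $V$ is elliptic. Thus (2.1) gives

$$\min_{r\in\mathcal R}\|v-r\|_{L^2}^2\lesssim\mathbf v^\top\widehat S\mathbf v\lesssim\min_{r\in\mathcal R}\|v-r\|_{H^{1/2}}^2.$$

Rigid motions are affine, so (2.2) applies to $v-r$ and yields

$$\hat h^2\operatorname{dist}(\mathbf v,\operatorname{Im}R_m)^2\lesssim\mathbf v^\top\widehat S\mathbf v\lesssim\hat h\operatorname{dist}(\mathbf v,\operatorname{Im}R_m)^2.\qquad\square$$

The comparison with the $H^{1/2}$ seminorm also underlies [15], where it serves to pass to finite elements.

Put $S:=h^{-1}\operatorname{diag}(S_m)$ and $R:=\operatorname{diag}(R_m)$, and let $\mathbf f$ be the load vector divided by $h$. The discrete problem reads

$$\text{minimize}\quad\tfrac12\mathbf v^\top S\mathbf v-\mathbf f^\top\mathbf v\quad\text{subject to}\quad B_I\mathbf v\le\mathbf c_I,\quad B_E\mathbf v=0. \tag{3.1}$$

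The inequalities express non-penetration. The equalities say that all copies of a node have the same displacement, which is zero on $\Gamma_u$. Let $B$ consist of the rows of $B_I$ and $B_E$, and let $\mathbf c$ be $\mathbf c_I$ padded with zeros. Each row of $B$ has entries $0,\pm1$ and involves the copies of only one node. We omit redundant constraints, so that the following holds.

**(A3)** The rows of $B$ are independent.

Neither (A3) nor the factor $h^{-1}$ changes the solution. Both are tacit in [4, Theorem 6.1], whose lower bound fails without the first and whose upper bound fails without the second.

## 4 Dual Formulation and Bounds on Spectrum

Let $S^+$ be symmetric with $SS^+S=S$, and put $F:=BS^+B^\top$. The dual of (3.1) is

$$\text{minimize}\quad\tfrac12\lambda^\top F\lambda-\lambda^\top(BS^+\mathbf f-\mathbf c)\quad\text{subject to}\quad\lambda_I\ge0,\quad R^\top B^\top\lambda=R^\top\mathbf f.$$

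As observed in [4], the matrix $B_ER$ is injective. Indeed, a rigid motion is determined by its values at the vertices of a triangle, so local rigid motions which agree on the interfaces and vanish on $\Gamma_u$ are all zero. Hence the dual equality has a solution $\widetilde\lambda$ with $\widetilde\lambda_I=0$.

Let $G$ arise from $R^\top B^\top$ by orthonormalizing its rows. The projectors of the natural coarse grid [13] are $Q:=G^\top G$ and $P:=I-Q$. Fix $\sigma>0$ and put

$$A:=PFP+\sigma Q,\qquad b:=P(BS^+\mathbf f-\mathbf c-F\widetilde\lambda).$$

For $x=\lambda-\widetilde\lambda$ we obtain problem (8.1) of [4]:

$$\text{minimize}\quad\Lambda(x):=\tfrac12x^\top Ax-b^\top x\quad\text{subject to}\quad x_i\ge0\ \ (i\in\mathcal I),\quad Gx=0, \tag{4.1}$$

where $\mathcal I$ indexes the rows of $B_I$.

**Theorem 4.1** *Under (A1)–(A3), every $x\in\operatorname{Ker}G$ satisfies*

$$\|x\|^2\lesssim x^\top Fx\lesssim\frac Hh\|x\|^2.$$

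PROOF: The vector $B^\top x$ is orthogonal to $\operatorname{Im}R=\operatorname{Ker}S$, so $B^\top x=S\mathbf v$ for some $\mathbf v$, and $x^\top Fx=\mathbf v^\top S\mathbf v$. Expanding $\mathbf v$ in eigenvectors of $S$ and using Lemma 3.1, we get

$$\|B^\top x\|^2\lesssim x^\top Fx\lesssim\frac Hh\|B^\top x\|^2.$$

By (A1) and a comparison of volumes, boundedly many subdomains meet at a node. When ordered by nodes, $B$ is therefore block diagonal with blocks of bounded size, independent rows, and entries $0,\pm1$. There are only finitely many such blocks, so $\|B^\top x\|\simeq\|x\|$. $\square$

Consequently, for each $C$ there are constants $\bar a\ge a>0$ such that all problems with $H/h\le C$ satisfy

$$a\|x\|^2\le x^\top Ax\le\bar a\|x\|^2\quad\text{for all }x,\qquad\|G\|\le1. \tag{4.2}$$

Nothing else about $A$ and $G$ will be used.

## 5 Algorithms

We call $x$ *feasible* if $x_i\ge0$ for $i\in\mathcal I$. An index $i\in\mathcal I$ with $x_i=0$ is *active*, and all other indices are *free*.

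Let $q$ be a quadratic function with positive definite Hessian $\mathcal H$ and gradient $g$ at a feasible point $x$. The *free gradient* $\varphi$ equals $g$ on the free indices and zero elsewhere. The *chopped gradient* $\chi$ has entries $\min\{g_i,0\}$ on the active indices and zero elsewhere. Their orthogonal sum $g^P:=\varphi+\chi$ is the *projected gradient*.

For a steplength $\alpha>0$, the *reduced free gradient* is given by $\widetilde\varphi_i:=\min\{x_i/\alpha,\varphi_i\}$ for $i\in\mathcal I$ and $\widetilde\varphi_i:=\varphi_i$ otherwise. Since $\widetilde\varphi_i$ lies between $0$ and $\varphi_i$,

$$\|\widetilde\varphi\|^2\le\widetilde\varphi^\top\varphi\le\|\varphi\|^2. \tag{5.1}$$

MPRGP appears in the literature with two proportionality tests, both with a parameter $\Gamma>0$:

$$\text{(R)}\quad\|\chi\|^2\le\Gamma^2\widetilde\varphi^\top\varphi,\qquad\qquad\text{(F)}\quad\|\chi\|^2\le\Gamma^2\|\varphi\|^2.$$

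Test (R) is used in [4, 12] and test (F) by Kružík et al. [14]. We treat both at once.

**Algorithm 5.1 (MPRGP).** A step from a feasible $x$ with $g^P\ne0$ is chosen as follows.

- *Proportioning.* If the test fails, minimize $q$ on the line through $x$ with direction $\chi$.
- *Conjugate gradient step.* Otherwise minimize $q$ on the line with direction $p$, and accept the result if it is feasible. Here $p=\varphi$, unless the preceding step was a conjugate gradient step with direction $p'$. In that case $p=\varphi-\gamma p'$, with $\gamma$ chosen so that $p^\top\mathcal Hp'=0$.
- *Expansion.* If that result is not feasible, move to $x-\alpha\widetilde\varphi$ instead.

The initial gradient requires one product with $\mathcal H$. A proportioning step requires the product $\mathcal H\chi$, and any other step at most two products. In the *full count*, each product is one multiplication. In the *column count*, a product $\mathcal Hv$ is charged the fraction of the columns of $\mathcal H$ that it uses, that is, the fraction of non-zero entries of $v$. The column count measures the arithmetic work when $\mathcal H$ is stored as a dense matrix.

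The outer loop works with the augmented Lagrangians

$$L_k(x):=\Lambda(x)+(\mu^k)^\top Gx+\frac{\rho_k}2\|Gx\|^2.$$

**Algorithm 5.2 (SMALBE).** Choose $\varepsilon,\delta,M,\rho_0>0$, $\beta>1$, and $0<\eta\le\|b\|$. Put $x^{-1}:=0$ and $\mu^0:=0$. For $k=0,1,\dots$ do the following.

*Step 1.* Apply MPRGP to $L_k$, starting from $x^{k-1}$. Let $x^k$ be the first iterate with

$$\|g^P\|\le\min\{M\|Gx\|,\eta\}\qquad\text{or}\qquad\|g^P\|\le\delta\|b\|. \tag{5.2}$$

Write $r_k:=\|Gx^k\|$ and $\ell_k:=L_k(x^k)$.

*Step 2.* If $r_k\le\varepsilon\|b\|$, stop.

*Step 3.* Put $\mu^{k+1}:=\mu^k+\rho_kGx^k$.

*Step 4.* Call $k$ *deficient* if $k>0$ and $\ell_k<\ell_{k-1}+\frac{\rho_k}2r_k^2$. Put $\rho_{k+1}:=\beta\rho_k$ if $k$ is deficient, and $\rho_{k+1}:=\rho_k$ otherwise.

Our proof also covers the *cautious* variant, which skips the increase in Step 4 whenever $\rho_k>\rho_{k-1}$.

## 6 Optimality

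The following lemma replaces the convergence theory of MPRGP.

**Lemma 6.1** *Let $\|\mathcal H\|\le N$, $0<\alpha<2/N$, and*

$$\omega:=\alpha\Big(1-\frac{\alpha N}2\Big),\qquad\kappa:=\omega\,\frac{\min\{1,\Gamma^2\}}{1+\Gamma^2}.$$

*Suppose that the initial value of $q$ exceeds its feasible minimum by at most $\Delta$, and that MPRGP is stopped at the latest when $\|g^P\|\le\delta$. Then it stops after at most $5+3\Delta/(\kappa\delta^2)$ multiplications, in the full count for test (F) and in the column count for test (R).*

PROOF: We first show that a step from $x$ to $x^+$ satisfies

$$q(x)-q(x^+)\ge\begin{cases}\omega\|\chi(x)\|^2&\text{for proportioning},\\ \omega\|\varphi(x)\|^2&\text{for a conjugate gradient step},\\ \omega\|\varphi(x^+)\|^2&\text{for expansion}.\end{cases} \tag{6.1}$$

Minimization in a direction $v$ lowers $q$ by $(g^\top v)^2/(2v^\top\mathcal Hv)$, and $\omega\le1/(2N)$. The first case follows from $g^\top\chi=\|\chi\|^2$. In the second case $g^\top p=\|\varphi\|^2$ because $g^\top p'=0$, and $p^\top\mathcal Hp\le\varphi^\top\mathcal H\varphi$ because $p$ is an $\mathcal H$-orthogonal projection of $\varphi$.

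By (5.1), an expansion lowers $q$ by

$$\alpha\widetilde\varphi^\top\varphi-\tfrac12\alpha^2\widetilde\varphi^\top\mathcal H\widetilde\varphi\ge\omega\|\widetilde\varphi\|^2.$$

An index $i$ which is free at $x^+$ was free at $x$ and has not reached its bound, so $g_i(x)=\widetilde\varphi_i$. Hence $g_i(x^+)=((I-\alpha\mathcal H)\widetilde\varphi)_i$. As $\|I-\alpha\mathcal H\|\le1$, we get $\|\varphi(x^+)\|\le\|\widetilde\varphi\|$, which proves (6.1).

Call a step *productive* if it lowers $q$ by at least $\kappa\delta^2$. No step increases $q$, so at most $n:=\Delta/(\kappa\delta^2)$ steps are productive. Any point $x$ from which a step is taken satisfies $\|\varphi\|^2+\|\chi\|^2>\delta^2$, and (6.1) leaves two possibilities.

- If $\|\chi\|>\Gamma\|\varphi\|$, both tests fail and $\|\chi\|^2>\Gamma^2\delta^2/(1+\Gamma^2)$. The step from $x$ is a productive proportioning step.
- Otherwise $\|\varphi\|^2>\delta^2/(1+\Gamma^2)$. A conjugate gradient step from $x$ is productive, and so is an expansion ending at $x$.

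Thus every conjugate gradient step is productive. Every expansion is productive, or is followed by a productive proportioning step, or is the last step. There are therefore at most $n+1$ steps of these two kinds. Together with the initial gradient, they cost at most $2n+3$ multiplications.

With test (F), every proportioning step is productive, so these steps cost at most $n$ multiplications. With test (R), they form at most $n+2$ runs of consecutive steps. A proportioning step frees all indices in the support of $\chi$ and makes no index active. The non-zero vectors $\chi$ of one run thus have disjoint supports. Hence the run is finite and uses each column of $\mathcal H$ at most once, at a total cost of at most one multiplication. $\square$

**Theorem 6.1** *Assume (A1)–(A3) and $H/h\le C$, and let $a,\bar a$ satisfy (4.2). Apply Algorithm 5.2 or its cautious variant to (4.1). Put $\overline M:=\max\{M,\delta/\varepsilon\}$, and let $s\ge0$ be the least integer with $\beta^s\rho_0\ge\overline M^2/a$.*

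*(i) All penalties satisfy $\rho_k\le\beta^{s+1}\rho_0$. They satisfy $\rho_k\le\beta^s\rho_0$ if $s=0$ or if the penalty is never raised twice in succession, in particular in the cautious variant.*

*(ii) Let $\bar\rho\ge\beta^s\rho_0$ be a bound on the penalties, such as that given by (i). Let $0<\alpha<2/N$ with $N:=\bar a+\bar\rho$, and take $\kappa$ from Lemma 6.1. Then the algorithm stops at a feasible $x$ with*

$$\|Gx\|\le\varepsilon\|b\|,\qquad\|g^P\|\le\max\{M\|Gx\|,\delta\|b\|\} \tag{6.2}$$

*after at most*

$$5+\frac{2s+2}{a\rho_0}\left(\frac5{\varepsilon^2}+\frac{4\bar\rho}{\kappa\delta^2}\right) \tag{6.3}$$

*multiplications by the Hessians of the $L_k$, in the full count for test (F) and in the column count for test (R). This bound does not depend on $H$, $h$, or the load.*

PROOF: The algorithms commute with a common positive scaling of $b,\eta,x,\mu$, so let $\|b\|=1$. We may assume $\delta<1$, since otherwise the algorithm stops at once with $x^0=0$.

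Consider an iteration $k$ which does not stop in Step 2, so that $r_k>\varepsilon$. Let $g$ be the gradient of $L_k$ at $x^k$. By (5.2),

$$e_k:=\frac{\|g^P\|^2}{2a}\le\frac{\min\{1,\overline M^2r_k^2\}}{2a}. \tag{6.4}$$

The function $\Phi(y):=L_{k+1}(y)-\frac{\rho_{k+1}}2\|Gy\|^2$ has Hessian $A$. By Step 3, its gradient at $x^k$ is $g$ and its value there is $\ell_k+\frac{\rho_k}2r_k^2$. For feasible $y$ and $z:=y-x^k$, we have $g^\top z\ge(g^P)^\top z$, because $g-g^P$ is non-negative and supported on the active indices. Since $(g^P)^\top z+\frac a2\|z\|^2\ge-e_k$, we obtain Dostál's inequality [7]

$$\Phi(y)\ge\Phi(x^k)-e_k=\ell_k+\frac{\rho_k}2r_k^2-e_k\qquad\text{for all feasible }y. \tag{6.5}$$

We use it three times.

*Penalties.* The choice $y=x^{k+1}$ gives

$$\ell_{k+1}-\ell_k-\frac{\rho_{k+1}}2r_{k+1}^2\ge\frac{\rho_k}2r_k^2-e_k. \tag{6.6}$$

By (6.4), the right-hand side is always at least $-1/(2a)$, and it is non-negative if $\rho_k\ge\beta^s\rho_0$. So every deficient index $j$ has $\rho_{j-1}\le\beta^{s-1}\rho_0$, which proves (i). It also has $\rho_{j+1}>\rho_{j-1}$. Each of the $s$ possible values of $\rho_{j-1}$ therefore occurs for at most two deficient $j$, and there are at most $2s$ deficient indices.

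*Feasibility errors.* The choice $y=0$ gives $\ell_k\le e_k\le1/(2a)$. Moreover,

$$\frac{\rho_0}2r_0^2=\ell_0-\Lambda(x^0)\le\ell_0+\frac1{2a}.$$

For $1\le j\le k$ we have $\frac{\rho_j}2r_j^2\le\ell_j-\ell_{j-1}$ unless $j$ is deficient, in which case (6.6) gives the same bound with $1/(2a)$ added. Summing and using $\rho_j\ge\rho_0$, we get

$$\sum_{j=0}^kr_j^2\le\Sigma:=\frac{2s+2}{a\rho_0}. \tag{6.7}$$

Each term exceeds $\varepsilon^2$, so at most $1+\Sigma/\varepsilon^2$ inner loops are started.

*Inner loops.* For arbitrary feasible $y$, we have $L_{k+1}(y)\ge\Phi(y)$, and (6.5) and (6.4) give

$$L_{k+1}(x^k)-L_{k+1}(y)\le\frac{\rho_{k+1}}2r_k^2+e_k\le\bar\rho\,r_k^2.$$

All the Hessians $A+\rho_kG^\top G$ have norm at most $N$. Thus Lemma 6.1 applies to loop $k+1$ with $\Delta=\bar\rho r_k^2$. It applies to loop $0$ with $\Delta=1/(2a)$, since $L_0(0)=0$ and $L_0\ge\Lambda\ge-1/(2a)$. Every loop therefore ends, and by (6.7) the total cost is at most

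$$5\Big(1+\frac\Sigma{\varepsilon^2}\Big)+\frac3{\kappa\delta^2}\Big(\frac1{2a}+\bar\rho\Sigma\Big).$$

As $1/(2a)\le\bar\rho\Sigma/4$, this proves (6.3). The stopping rules give (6.2). $\square$

Theorem 8.1 of [4] corresponds to test (R), $\delta=\varepsilon\min\{1,M^{-1}\}$, $\bar\rho=\beta^s\rho_0$, and $\alpha\le1/N$. Theorem 6.1 gives an explicit constant and allows all $\alpha<2/N$. It departs from the printed statement in three respects.

1. *The count.* For test (R) we prove the bound in the column count only. By Example 7.1, no bound in the full count follows from (4.2) and the feasibility of $0$, which are the hypotheses invoked in [4].
2. *The penalty.* In [4], the bound $\rho_k\le\beta^s\rho_0$ is asserted without restriction, and $s$ is defined by $M$ in place of $\overline M$. The two definitions agree for $M\ge1$. Example 7.2 shows that both changes are needed under (4.2).
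3. *The residual.* The printed conclusion is $M^{-1}\|g^P\|\le\|Gx\|\le\varepsilon\|b\|$. It holds if the last loop ends by the first test in (5.2), but it can fail otherwise. For instance, if $\delta\ge1$, the only iterate is $0$. For $\delta\le M\varepsilon$, (6.2) bounds both $M^{-1}\|g^P\|$ and $\|Gx\|$ by $\varepsilon\|b\|$.

The proof applies to the variant SMALBE-M of [4] as well. There the penalty $\rho$ is fixed, and $M_{k+1}=\beta M_k$ with $0<\beta<1$ at deficient indices. Let $\delta\le\varepsilon\sqrt{a\rho}$, and let $s\ge0$ be least with $\beta^sM_0\le\sqrt{a\rho}$. By (6.6), a deficient $j$ has $M_{j-1}>\sqrt{a\rho}$, so again there are at most $2s$ of them. The rest of the proof gives (6.3) with $\rho_0=\rho$, $N=\bar a+\rho$, and $\max\{\rho,M_0^2/a\}$ in place of $\bar\rho$.

## 7 Examples

Both examples are problems of the form (4.1) which satisfy (4.2) and have all variables constrained to be non-negative. They are not claimed to arise from elasticity.

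**Example 7.1 (long runs under test (R)).** Let $n\ge2$, $c_j:=n^{-2^{n-j}}$, $G=0$, $\Gamma=1$, $\delta=1/10$, and

$$\Lambda(x):=\frac12\sum_{j=0}^nx_j^2+\frac14x_0x_1-\sum_{j=1}^{n-1}c_jx_jx_{j+1}-\theta x_0-x_1,\qquad\theta>0.$$

By Gershgorin's theorem, the spectrum of $A$ lies in $[1/2,3/2]$. Put $t_1:=1$ and $t_{j+1}:=c_jt_j$, so that $c_jt_{j+1}=n^{-2}t_n$ for $1\le j<n$.

The first step is proportioning and leads to $\tau(\theta,1,0,\dots,0)$, where $\tau\to1$ as $\theta\to0$. Suppose that the $j$th iterate, $1\le j<n$, is $\tau(\theta,t_1,\dots,t_j,0,\dots,0)$. The only non-zero entry of $\chi$ is then $\chi_{j+1}=-\tau t_{j+1}$. As $\theta\to0$,

$$g_0\to\tfrac14,\qquad\widetilde\varphi_0\to0,\qquad g_i\to-n^{-2}t_n\ \ (1\le i<j),\qquad g_j\to0.$$

Hence $\limsup\widetilde\varphi^\top\varphi\le n^{-3}t_n^2<t_{j+1}^2$. For small $\theta$, we have $\|g^P\|>1/5$, test (R) fails, and proportioning produces the next iterate of the same form. The first inner loop thus takes at least $n$ steps, with $n$ arbitrary and the spectral bounds fixed.

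**Example 7.2 (overshoot of the penalty).** Let

$$A=\begin{pmatrix}9&-1&0\\-1&4&-3\\0&-3&9\end{pmatrix},\qquad b=\begin{pmatrix}181/20\\0\\0\end{pmatrix},\qquad G=(1,0,0).$$

We may take $a=1$ and $\bar a=11$. Choose $M=\eta=1$, $\rho_0=1/20$, $\beta=20$, $\Gamma=1/2$, and $\varepsilon=\delta=1/100$, so that $s=1$. With either test, each of the first three inner loops consists of one proportioning step:

| $k$ | $\rho_k$ | initial gradient | $x^k$ | final gradient |
|---|---|---|---|---|
| 0 | $1/20$ | $(-181/20,0,0)$ | $(1,0,0)$ | $(0,-1,0)$ |
| 1 | $1/20$ | $(1/20,-1,0)$ | $(1,1/4,0)$ | $(-1/5,0,-3/4)$ |
| 2 | $1$ | $(4/5,0,-3/4)$ | $(1,1/4,1/12)$ | $(4/5,-1/4,0)$ |

Here $\ell_1-\ell_0=\frac1{20}-\frac18<\frac1{40}$ and $\ell_2-\ell_1=\frac{21}{40}-\frac1{32}<\frac12$. Both indices are deficient, so Algorithm 5.2 sets $\rho_3=20>\beta^s\rho_0$. Now $\|\mathcal H\|\ge29$, and the steplength $1/12$ permitted in [4] exceeds the limit $2/\|\mathcal H\|$ required by MPRGP.

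Next halve $A$, $b$, $a$, and $\rho_0$, and take $M=1/10$ and $\delta=\varepsilon=1/(2\|b\|)$. The iterates $x^0$ and $x^1$ are unchanged and the penalty is raised, although $\rho_0\ge M^2/a$. So $\overline M$ cannot be replaced by $M$.

## 8 Comments and Conclusions

Under (A1)–(A3) and with $H/h$ bounded, the optimality of Total BETI in the sense of Theorem 6.1 follows from the local bounds of Lemma 3.1, the one-step estimates (6.1), and inequality (6.5). The finite list of shapes in (A1) serves only to make the constants of Section 2 uniform and to bound the number of subdomains at a node. Any family of decompositions with these two properties is covered by the same proof.

When the Hessian is available only as an operator, the full count is the relevant one, and our results favour test (F). We leave open whether the particular matrices of elasticity exclude long runs of proportioning steps under test (R).
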